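# Minimax Regret and the Price of Navigation in Deterministic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the transition graph of a deterministic Markov Decision Process affects a learner who knows the graph but not the mean rewards. Suppose there are $S$ states, and $A\ge2$ edges enter and leave each of them. We prove that *every* such communicating graph has minimax regret $\sqrt{SAT}$, up to logarithmic factors, once $T\ge S^3A$. The proof finds in the graph either many short cycles or a large family of disjoint "necklaces", whose rewards can be hidden by moment matching. Two examples locate the source of this hardness. In the first, imposing the navigation constraints only in expectation lowers the regret by a factor $S^{1/6}$, up to logarithms. Navigation therefore has a polynomial price that problem-specific lower bounds do not register. In the second, in-degrees equal out-degrees but vary between states, and the regret is polynomially smaller than the number of edges suggests.

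## I. INTRODUCTION

A reinforcement learner in a finite deterministic system walks on a directed graph and collects noisy rewards from its edges. Its aim is to settle on a cycle of maximal average reward, and its regret is the reward lost along the way.

Two questions arise. How much can the learner gain from the structure of the graph? How much does it lose by having to navigate? Tranos and Proutiere [1] studied these questions for fixed rewards and a horizon tending to infinity. When the cycles are disjoint, their lower bound treats each cycle as a bandit arm, and they suggested that navigation need not cause additional regret.

Here we fix the graph and take the worst case over rewards. This keeps the dependence on the dynamics, which the usual minimax bounds discard by also choosing the worst graph. Our main class is that of regular graphs, which includes every system whose actions permute the states. In this class no graph is substantially easier than any other, and navigation can be the reason.

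### A. Related Work

The bound of [1] is a program over expected visit counts, in which navigation appears as flow conservation. Boone and Maillard [2] extended it to communicating MDPs and showed that flow conservation cannot be dropped. Boone [3] gave a matching algorithm. Asymptotic bounds of this kind need not describe finite horizons [4].

Ortner [5] gave an optimistic algorithm for deterministic MDPs and a lower bound for a specially chosen graph. The standard minimax lower bounds for general MDPs [6] and semi-bandits [7] also choose the structure. Zhang, Johansson and Li [8] treat undirected graphs with state-dependent rewards, where the relevant cycles are short. The PAC bounds of [9] for deterministic episodic MDPs match up to a polynomial in the episode length. The general upper and lower bounds of [10] differ by an estimation complexity, which is here polynomial in the number of edges. We know of no earlier lower bound that is tight up to logarithms for all regular graphs.

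We borrow several ideas. Moment matching comes from functional estimation [11], [12], and our explicit measures adapt Špalek's dual polynomial [13]. Extracting branching periodic orbits from entropy is in the spirit of Katok [14]. The examples use multilevel Monte Carlo [15] and approximate inclusion–exclusion [16].

### B. Contributions

We prove a regret lower bound for every graph that carries a well-spread stationary distribution (Theorem 1). It determines the minimax regret of all regular graphs up to logarithmic factors, however long their cycles are and however they overlap (Corollary 1).

We then consider the bandit problem whose arms are the cycles, subject to the navigation constraints of [1]. On some regular graphs it is polynomially easier than the MDP itself (Theorem 2).

Finally, we show that equality of in-degrees and out-degrees does not suffice for Corollary 1 (Theorem 3).

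## II. PROBLEM FORMULATION

This section defines the model and the graph structures used in the proofs.

### A. Deterministic Markov Decision Processes

A communicating deterministic MDP is a strongly connected directed graph $G$ with $S$ states and $E$ edges, one for each state-action pair. Loops and parallel edges are allowed. Edge $e$ has tail $e^-$, head $e^+$ and unknown mean reward $r(e)\in[0,1]$.

A policy knows $G$ and $T$. From an arbitrary initial state it selects a walk $e_1,\dots,e_T$, and at time $t$ it observes $r(e_t)$ plus independent standard Gaussian noise.

Cycles are always simple. The gain $g(C)$ of a cycle is the average of $r$ over its edges, and $g^\star=\max_Cg(C)$. The regret and the minimax regret are

$$R_T^\pi(r)=Tg^\star-\mathbb E\sum_{t=1}^Tr(e_t),\qquad R_T^\star(G)=\inf_\pi\sup_rR_T^\pi(r).$$

This regret differs from that of [1] by $O(S)$. A walk decomposes into cycles and one simple path, so every walk satisfies

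$$\sum_{t=1}^Tr(e_t)\le Tg^\star+S.\tag{1}$$

We write $L=\lceil\log_2E\rceil$ and assume throughout that $E$ exceeds an absolute constant. Powers of $L$ are not optimized.

**Lemma 1.** *Fix a policy and two priors on $r$. Suppose that the resulting laws of the history are within total variation $1/4$. Suppose also that $g^\star\le g_0$ with probability at least $0.9$ under the first prior, and $g^\star\ge g_0+\theta$ with probability at least $0.9$ under the second. If $T\ge S^2$ and $\theta\sqrt T\ge10$, then $\sup_rR_T^\pi(r)\ge\theta T/5$.*

*Proof.* The sum $W$ of the observed rewards equals $\sum_tr(e_t)$ plus a $\mathcal N(0,T)$ variable. By (1), the event $W\le Tg_0+S+2\sqrt T$ has probability at least $0.877$ under the first prior. It therefore has probability at least $0.627$ under the second.

Under the second prior, the nonnegative variable $Tg^\star+S-\sum_tr(e_t)$ is then at least $\theta T-4\sqrt T$ with probability at least $1/2$. The Bayes regret is at least $\theta T/2-2\sqrt T-S\ge\theta T/5$. $\square$

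### B. Graphs and Necklaces

A *circulation* is a nonnegative edge weighting $\mu$ whose inflow and outflow agree at each state $s$. We denote their common value by $\mu(s)$. The graph is *Eulerian* if in-degree equals out-degree at every state, and *$A$-regular* if all these degrees equal $A$.

**Definition 1.** The graph is *$(S_0,A_0)$-spread*, with $A_0\ge2$, if it has a circulation of total mass one such that, for all $s$ and $e$,

$$\mu(s)\le\frac1{S_0},\qquad \mu(e)\le\frac{\min\{\mu(e^-),\mu(e^+)\}}{A_0}.$$

An $A$-regular graph with $A\ge2$ is $(S,A)$-spread, by taking $\mu$ uniform.

**Definition 2.** A *fan* of width $B\ge2$ is a union of $B$ simple paths, called *routes*, with the same length and the same first and last states. We require a set $O$ of states such that each route starts in $O$, leaves it, and never returns. The $B$ edges by which the routes leave $O$ must be distinct. They are called *marked*.

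**Definition 3.** A *piece* is a single edge or a fan. It *owns* the tails of its edges. A *chain* is a cyclic sequence of pieces, each ending where the next begins. Its length is the sum of their lengths, where a fan has the length of one route. A *necklace* is a chain in which no state is owned twice.

Choosing one route in each fan turns a necklace into a cycle of the same length. Necklaces also have the following *order property*: a walk along the edges of a necklace meets its fans in cyclic order, using one marked edge in each. Indeed, a fan has no edge back into its set $O$, and it can be exited only at its last state.

## III. REGRET LOWER BOUND FOR DETERMINISTIC MARKOV DECISION PROCESSES

We now state the main result.

**Theorem 1.** *Let $G$ be $(S_0,A_0)$-spread, with $S_0A_0\ge L^{45}$. For every $T\ge S^2E$,*

$$R_T^\star(G)\ge\frac{\sqrt{S_0A_0T}}{L^{23}}.$$

The proof uses two propositions. Call an edge *short* if it lies on a cycle of length at most $L^8$.

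**Proposition 1.** *Let $\mu$ be as in Definition 1, and suppose that the short edges have mass at most $L^{-8}$. Then $G$ contains $k$ state-disjoint necklaces, each with $m\ge L^5$ fans of width $B$ and with length at most $L^3m$, such that*

$$kmB\ge S_0A_0/L^{18}.$$

**Proposition 2.** *Suppose $G$ contains $k$ state-disjoint necklaces, each with $m\ge L^5$ fans of width $B$ and with length at most $L^3m$. If $kmB\ge L^{27}$ and $T\ge S^2E$, then*

$$R_T^\star(G)\ge\sqrt{kmBT}/L^{14}.$$

*Proof of Theorem 1.* If the short edges have mass at most $L^{-8}$, combine the two propositions. Otherwise there are $K\ge S_0A_0/L^8$ short edges, because $\mu(e)\le1/(S_0A_0)$.

Fix a policy and take $r\equiv1/2$. Some short edge is used at most $T/K$ times in expectation. Raise its mean by $\Delta=\frac12\sqrt{K/T}$. The KL divergence between the two history laws is at most $1/8$, so their total variation is at most $1/4$. The optimal gain rises by at least $\Delta/L^8$. Lemma 1 gives regret at least $\sqrt{KT}/(10L^8)$, which suffices. $\square$

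**Corollary 1.** *For every strongly connected $A$-regular graph with $A\ge2$, and every $T\ge S^3A$,*

$$\frac{\sqrt{SAT}}{L^{23}}\le R_T^\star(G)\le O\big(\sqrt{SAT}\,\log T\big).$$

*Proof.* The lower bound is Theorem 1. For the upper bound we recall the optimistic argument of [5].

First visit every edge once. Then repeatedly choose a cycle maximizing the average of the upper confidence bounds $\hat r(e)+\sqrt{8\log T/n(e)}$. Walk to this cycle, ignoring samples on the way, and follow it until one of its sample counts $n(e)$ has doubled. There are $O(E\log T)$ such episodes.

With probability $1-O(1/T)$ all confidence intervals hold, and a lap then costs at most the sum of their widths along the cycle. Summation and Cauchy–Schwarz give regret $O(\sqrt{ET\log T}+SE\log T)$, where $E=SA$. $\square$

We prove Proposition 1 next, and Proposition 2 in Section IV.

*Proof of Proposition 1.* Put $\tau=L+2$ and $\rho=1/(25L)$. Let $X=(X_0,e_1,X_1,\dots,e_\tau,X_\tau)$ be the stationary Markov chain whose edges have law $\mu$. Call $X$ *clean* if it contains no short edge. This fails with probability at most $\tau L^{-8}$. A clean walk is a simple path, since every edge of a closed walk of length at most $L^8$ is short.

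We first construct a random *link* from $X_0$ to $X_\tau$. It is either $X$ itself, or a fan of length $\tau$ and fixed width $B_0$ without short edges. Let $p$ be the probability that it is a fan, and $q$ the largest probability that it contains a given state. We shall ensure that

$$p\ge\rho,\qquad B_0/q\ge S_0A_0/L^{12}.\tag{2}$$

**Links when $A_0<L^{10}$.** Let $X'$ be a conditionally independent copy of $X$ given its endpoints. Given its starting state $u$, each walk has probability at most $2^{-\tau}$. Hence

$$\mathbb P(X=X')\le\sum_{u,v}\mathbb P(X_0=u,X_\tau=v)\frac{2^{-\tau}}{\mathbb P(X_\tau=v\mid X_0=u)}\le S2^{-\tau}\le\frac14 .$$

If $X$ and $X'$ are distinct and clean, they form a fan of width two, with $O$ the states of their common initial segment. Use this fan when it exists, and $X$ otherwise. Then $p\ge1/2$ and $q\le2(\tau+1)/S_0$, which gives (2).

**Links when $A_0\ge L^{10}$.** Give every state $s$ an independent uniform label $\chi(s)\in\{0,\dots,\tau\}$. If $X$ is simple, overwrite the labels along it by $\chi(X_i)=i$. Let $Z=(X_0,X_\tau,\chi)$. Given $X$, the density of $\chi$ against the uniform law is at most $(\tau+1)^{\tau+1}$. The mutual information, in bits, therefore satisfies

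$$I(X;Z)\le2L+(\tau+1)\log_2(\tau+1).$$

By the Markov property,

$$I(e_j;Z\mid X_{j-1})\le I(e_j;Z\mid X_0,e_1,\dots,e_{j-1}).$$

By the chain rule, these terms sum to at most $I(X;Z)$. The same holds in reversed time. We can thus fix $j$ with

$$I(e_j;Z\mid X_{j-1})+I(e_j;Z\mid X_j)\le3\log_2L.$$

Let $\varphi,\varphi^-,\varphi^+$ be the conditional laws of $e_j,X_{j-1},X_j$ given $Z$. Each of the two mutual informations is the mean of a log-likelihood ratio, whose negative part has mean at most one. By Markov's inequality, both log-likelihood ratios are at most $8\log_2L$ with probability at least $1/2$. By Definition 1, the edge $e=e_j$ then satisfies

$$\varphi(e)\le\frac{L^8}{A_0}\min\{\varphi^-(e^-),\varphi^+(e^+)\}.\tag{3}$$

Also, $\mathbb P(\varphi(e_j)<1/(8E))\le1/8$. Pigeonholing over $L+4$ dyadic scales gives a number $D$ for which the following event has probability at least $5\rho$:

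$$\mathcal V=\{X\text{ is clean},\ (3)\text{ holds},\ 1/D\le\varphi(e_j)<2/D\}.$$

Put $w=L^8D/A_0$. On $\mathcal V$, both $\varphi^-(X_{j-1})$ and $\varphi^+(X_j)$ are at least $1/w$. In particular, $w\ge1$ and $D\ge L^2$.

Given $Z$, let $M$ be the set of edges $e$ that can occur as $e_j$ on $\mathcal V$ and that satisfy

$$\mathbb P(\mathcal V\mid Z,X_{j-1}=e^-)\ge\rho,\qquad \mathbb P(\mathcal V\mid Z,X_j=e^+)\ge\rho.$$

Each of these two conditions removes probability at most $\rho$ from $\mathcal V$. So $\mathbb E\varphi(M)\ge3\rho$, and $\varphi(M)\ge2\rho$ with probability at least $\rho$. If $\varphi(M)<2\rho$, the link is $X$. Otherwise $|M|\ge\rho D$, and we select $B_0=\lceil\rho D\rceil\ge2$ edges of $M$.

For each distinct tail $x$ of a selected edge, draw one walk from the law of $X$ given $Z$, $\mathcal V$ and $X_{j-1}=x$, and keep its part up to $x$. Likewise, draw one final segment for each distinct head. Joining these segments to the selected edges gives $B_0$ routes along which $\chi$ increases by one at each step. They form a fan with $O=\{\chi<j\}$.

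Given $Z$, the segment drawn for $x$ contains a state $s$ with probability at most

$$\rho^{-1}\,\mathbb P(s\in X\mid Z,X_{j-1}=x)\le\frac w\rho\,\mathbb P(s\in X,\ X_{j-1}=x\mid Z).$$

Summing over tails and heads yields $q\le2w(\tau+1)/(\rho S_0)$. Therefore

$$\frac{B_0}{q}\ge\frac{\rho^2S_0A_0}{2L^8(\tau+1)},$$

and (2) follows.

**Closing links into necklaces.** The two endpoints of the link have the same law. The distribution of the link is therefore a circulation on the finite graph whose arcs are all possible links. Decompose this circulation into weighted cycles, and split each link that is not a fan into its edges.

We obtain a weighted list of chains. Its total weighted length is $\tau$ and its weighted number of fans is $p$. Its weighted number of short edges is at most $\tau L^{-8}$. The pieces owning any one state have total weight at most $\tau q$.

Suppose two pieces of one chain own the same state $s$. Replace each of them that is a fan by the edges of a route through $s$. Then cut at the two occurrences of $s$, producing two chains that inherit the weight. This operation preserves total length, increases no state's ownership count, and destroys at most two fans. Repeat it until all chains are necklaces.

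Every resulting chain has length greater than $L^8$ or contains a short edge. Their weighted number is thus at most $2\tau L^{-8}$. Since each cut adds one chain, the destroyed fans have weight at most $4\tau L^{-8}\le p/2$.

**Making the necklaces disjoint.** Put $\sigma=1/(8\tau(\tau+1)q)$. Select each necklace independently, with probability $\sigma$ times its weight. Each state then lies in at most $1/(8(\tau+1))$ selected necklaces in expectation.

Call a fan of a selected necklace *private* if more than half of its routes avoid all other selected necklaces. Let $\mathcal C$ be the event that no state lies in more than $L$ selected necklaces.

Condition on one necklace being selected. Each of its routes meets another selected necklace with probability at most $1/8$. Each of its fans is therefore private with probability at least $3/4$. The event $\mathcal C$ fails with probability at most $S8^{-L}\le1/4$. Define the *profit*

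$$\Phi=\#\{\text{private fans}\}-\frac p{8\tau}\,(\text{total selected length}).$$

Then $\mathbb E[\Phi\mathbf 1_{\mathcal C}]\ge\sigma p/4-\sigma p/8$. Fix an outcome in $\mathcal C$ with $\Phi\ge\sigma p/8$.

In each private fan, keep $B=\lfloor B_0/2\rfloor+1$ routes that avoid the other necklaces. Replace every other fan by one of its routes. Form an auxiliary graph with one arc for each remaining piece.

Assigning $1/L$ to each arc gives a circulation with profit $\Phi/L$ and flow at most one through each state. The polytope of circulations with unit vertex capacities is integral [17]. Hence there are vertex-disjoint auxiliary cycles with total profit at least $\sigma p/(8L)$. The interior of a retained fan meets no other piece, so these cycles expand into state-disjoint necklaces in $G$.

Discard those of nonpositive profit. The rest contain at least $\sigma p/(8L)$ fans in total, and one with $m'$ fans has length at most $8\tau m'/p$. Keep the dyadic class $m\le m'<2m$ containing the most fans. Replace surplus fans by routes, so that each of its $k$ necklaces has exactly $m$ fans.

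The lengths are at most $16\tau m/p\le L^3m$. They also exceed $L^8$, since fans contain no short edges, so $m\ge L^5$. Finally, by (2),

$$kmB\ge\frac{\sigma pB_0}{32L(L+1)}\ge\frac{S_0A_0}{L^{18}}.\qquad\square$$

## IV. REGRET LOWER BOUNDS FOR DISJOINT NECKLACES

The order property prevents a learner from sampling one fan heavily without paying for the whole necklace. To exploit it, we need two priors under which a lightly sampled fan looks the same, although its best rewards differ. The resemblance must be close enough to survive pooling the data from all $m$ fans.

**Lemma 2.** *For $0<c\le1/2$, there are probability measures $\nu,\nu'$ on $[0,L^2]$ with equal moments up to order $L$, such that $\nu(\{0\})\ge1-7c$ and $\nu'([c,L^2])=1$.*

*Proof.* On the nodes $0,c,1,4,\dots,L^2$, put the weights $\omega(x)=1/\prod_{y\ne x}(x-y)$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $L$. For $1\le j\le L$,

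$$\frac{|\omega(j^2)|}{|\omega(0)|}=\frac{2c\,(L!)^2}{(j^2-c)(L-j)!(L+j)!}\le\frac{4c}{j^2}.$$

These ratios sum to at most $7c$. Let $\nu$ be the normalized part of $\omega$ with the sign of $\omega(0)$, and $\nu'$ the normalized part with the opposite sign. $\square$

**Lemma 3.** *Let $B\ge2$, $0<\Delta\le1$ and $N\Delta^2\le B/L^{20}$. There are laws $Q_0,Q_1$ for a vector $\xi\in[-L^6\Delta,\Delta]^B$ with $\max_e\xi_e\ge0$, such that*

$$Q_0(\max_e\xi_e>0)\le7L^{-4},\qquad Q_1(\max_e\xi_e=\Delta)\ge1/2.$$

*For any adaptive rule taking at most $N$ samples of coordinates of $\xi$ in standard Gaussian noise, the two observation laws are within total variation $4^{-L}$.*

*Proof.* Take $c=L^{-4}$ in Lemma 2. We generate $\xi$ from a hidden parameter $z$ with law $\nu$ or $\nu'$. Let $\Lambda(z)$ be the likelihood ratio of the observations given $z$, relative to $\xi=0$. In both constructions below, $\Lambda$ extends to an entire function. We shall show that, under $\xi=0$,

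$$\mathbb E|\Lambda(z)|\le2\qquad\text{for complex }z\text{ with }|z|=4L^2.\tag{4}$$

This suffices. By Cauchy's formula, the $j$th Taylor coefficient of $\Lambda$ has expected modulus at most $2(4L^2)^{-j}$. The terms with $j\le L$ cancel when integrated against $\nu-\nu'$. The $L^1$ distance between the observation laws is thus at most $2\sum_{j>L}4^{-j}\le4^{-L}$.

**Narrow fans: $B<L^6$.** Set $\xi_1=\Delta(1-z/c)$ and all other coordinates to zero. Use $z\sim\nu'$ for $Q_0$ and $z\sim\nu$ for $Q_1$. The claims about the maximum follow from Lemma 2.

If the first coordinate is sampled $n\le N$ times with sum $Y$, then $\Lambda(z)=\exp(\xi_1Y-n\xi_1^2/2)$. Write $\xi_1=\alpha+\mathrm i\beta$, where $|\beta|\le4L^6\Delta$ on the circle. Then

$$|\Lambda(z)|\le\exp(\alpha Y-n\alpha^2/2)\exp(N\beta^2/2).$$

The first factor has mean one and the second is at most $\exp(8L^{-2})$. This proves (4).

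**Wide fans: $B\ge L^6$.** Given $z$, let the coordinates independently equal $\Delta$ with probability $z/(cB)$, and zero otherwise. Use $z\sim\nu$ for $Q_0$ and $z\sim\nu'$ for $Q_1$. The claims about the maximum hold because $1-(1-1/B)^B\ge1/2$. Now

$$\Lambda(z)=\prod_{e=1}^B\Big(1+\frac z{cB}(\Lambda_e-1)\Big),$$

where $\Lambda_e$ is the likelihood ratio of mean $\Delta$ against mean zero for coordinate $e$.

Put $\gamma=4L^6/B$ and $\kappa=L^{-10}$. Define $f(x)=(1+\kappa-x)^2/(4\kappa)$ for $|x-1|\le\kappa$, and $f(x)=(1-x)_+$ otherwise. Then

$$\Psi(x):=1+\gamma(x-1+2f(x))\ge1+\gamma|x-1|,$$

so $|\Lambda(z)|\le\prod_e\Psi(\Lambda_e)$ on the circle.

Each sample multiplies one $\Lambda_e=x$ by a variable $\zeta$ of mean one and variance $v=\exp(\Delta^2)-1\le2\Delta^2$. We claim that

$$\mathbb Ef(x\zeta)-f(x)\le4v/\kappa.$$

For $x\le4$, this holds because $f'$ is $1/(2\kappa)$-Lipschitz. For $x>4$, the left side is at most $\mathbb P(\zeta<1/2)\le4v$.

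Since $\Psi\ge1$, each sample multiplies the conditional expectation of $\prod_e\Psi(\Lambda_e)$ by at most $1+8\gamma v/\kappa$. Initially each factor is $1+\gamma\kappa/2$. Hence

$$\mathbb E|\Lambda(z)|\le\exp\big(\gamma B\kappa/2+8\gamma Nv/\kappa\big)\le\exp(66L^{-4})\le2.\qquad\square$$

*Proof of Proposition 2.* Let $H$ be the union of the necklaces. Set

$$N=\Big\lceil\frac{16T}{km}\Big\rceil\le\frac{17T}{km},\qquad\Delta^2=\frac B{NL^{20}}.$$

Since $kmB\le E$ and $T\ge S^2E$, we have $\Delta\le1/(4SL^{10})$.

Give mean $0$ to edges outside $H$, mean $1/2$ to unmarked edges of $H$, and mean $1/2+\xi_e$ to marked edges. Under the prior $P_0$, the fans draw their vectors $\xi$ independently from $Q_0$. Under $P_i$, the fans of necklace $i$ use $Q_1$ instead.

**Indistinguishability.** Fix a policy. We may assume that its worst-case regret is at most $\Delta T$, since this exceeds the claimed bound. Let $J$ count its steps outside $H$. Under $P_0$ we always have $g^\star\ge1/2$, so its Bayes regret is at least $\mathbb E_0J/2-\Delta T$. Thus

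$$\mathbb E_0J\le4\Delta T\le T/m.$$

Let $T_i$ count the steps on marked edges of necklace $i$. Let $J_i$ count the steps outside $H$ that start from a state of necklace $i$. Let $\mathcal F_i$ be the event that the marked edges of some fan of this necklace are sampled more than $N$ times in total.

Between consecutive samples of one fan, the walk either crosses every other fan of the necklace or takes a step counted by $J_i$. This is the order property. On $\mathcal F_i$ we therefore have $N\le T_i/m+J_i$, and so

$$\sum_{i=1}^kP_0(\mathcal F_i)\le\frac{T/m+\mathbb E_0J}{N}\le\frac k8.$$

Fix $i$ with $P_0(\mathcal F_i)\le1/8$. Stop the experiment just before any fan of necklace $i$ receives its $(N+1)$th sample. Change the priors of its $m$ fans one at a time, applying Lemma 3 conditionally on all other means. The stopped histories under $P_0$ and $P_i$ are within total variation $m4^{-L}\le1/8$. The full histories are then within $1/4$.

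**Separation of the gains.** A cycle using an edge outside $H$ has gain below $1/2$, because $S\Delta<1/2$. A cycle inside $H$ crosses all fans of its necklace equally often.

Under $P_0$, the Chernoff bound shows that a given necklace has more than $m/(8L^3)$ fans with a positive coordinate with probability at most $2^{-L^2/8}$. There are $k\le2^L$ necklaces. Hence, with probability at least $0.9$,

$$g^\star\le\frac12+\frac\Delta{8L^3}.$$

Under $P_i$, with probability at least $0.9$, at least $m/4$ fans of necklace $i$ have a coordinate equal to $\Delta$. Taking the best route in each fan gives

$$g^\star\ge\frac12+\frac\Delta{4L^3}.$$

Apply Lemma 1 with $\theta=\Delta/(8L^3)$. We have $\theta\sqrt T\ge\sqrt{kmB}/(33L^{13})\ge10$. The regret is therefore at least $\theta T/5\ge\sqrt{kmBT}/L^{14}$. $\square$

This proof uses the order of the visits along each trajectory. The first example below shows that flow conservation in expectation cannot replace it.

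## V. EXAMPLES

### A. Rings and the Price of Navigation

We formalize the view of cycles as arms. In round $t$, a *relaxed policy* names a cycle $C_t$ and an edge $e_t\in C_t$. It observes one noisy reward of $e_t$ and incurs regret $g^\star-g(C_t)$. Consecutive edges need not be adjacent. However, for every $r$, its expected edge counts must form a circulation. These are the navigation constraints of [1].

Take $k\ge2$ directed rings of $k^2$ states each, with $A\ge2$ parallel edges between consecutive states. Subdivide one edge of ring $i$ by a new state $c_i$. Join $c_i$ to $c_{i+1}$, cyclically, by $A-1$ parallel edges. The resulting graph is strongly connected and $A$-regular, with $S=k^3+k$.

**Theorem 2.** *On this graph, for $T\ge S^3A$, every policy has worst-case regret at least $S^{1/2}\sqrt{AT}/L^{23}$. Some relaxed policy has worst-case regret $O(S^{1/3}\sqrt{AT}\log^3T)$.*

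*Proof.* The lower bound is Corollary 1. For the upper bound, put $\ell=\log T$.

Call the set of all edges with a given tail and head a *bundle*. Each $c_i$ is a cut vertex, so every cycle follows one of $2k+1$ cyclic sequences of bundles, which we call *tracks*. There are two for each ring and one through all the $c_i$. The gain of a track is the average of the best means in its bundles.

A *probe* of accuracy $\delta$ runs successive elimination [18] on one bundle for exactly $n(\delta)=\lceil CA\ell/\delta^2\rceil$ rounds, where $C$ is a large constant. With probability at least $1-T^{-3}$, it returns a $\delta$-optimal edge, estimates the best mean within $\delta$, and loses at most $\delta n(\delta)$ relative to that mean.

**Evaluating a track at accuracy $\varepsilon$.** Suppose the track has $m\le k^2+1$ bundles. Let $J$ be the least integer with $4^J\ge m$, and put $\delta_j=2^j\varepsilon$.

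1. Probe all bundles at accuracy $\delta_J$, in cyclic order from a uniformly random start. Average the estimates.
2. For each $0\le j<J$, draw $4^j$ independent uniform bundles. Probe each at accuracies $\delta_j$ and $\delta_{j+1}$, and subtract the second estimate from the first. Add the average of these differences to the result.

For the analysis, truncate each probe's estimate to within its accuracy of the truth. The expectations telescope to a number within $\varepsilon$ of the track's gain. The independent terms have squared ranges summing to $O((J+1)\varepsilon^2)$. By Hoeffding's inequality, the error is $O(\varepsilon\ell)$ except with probability $T^{-3}$. The evaluation lasts $O(A\ell^2/\varepsilon^2+k^2)$ rounds.

**The policy.** For $\varepsilon=1,1/2,\dots$, evaluate each surviving track. Discard those whose estimate trails the best by more than twice the error bound. Stop after the first $\varepsilon\le\varepsilon_\star:=k\sqrt{A/T}$.

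During an evaluation, name the cycle consisting of the sampled edge and, in the other bundles, the edges returned in step 1 of the track's previous evaluation. Initially these edges are arbitrary. After the last evaluation, follow one surviving track from a uniformly random start, running UCB separately in each bundle and naming the current lap.

Probe durations are fixed before each evaluation begins. At every time, the sampled bundle is therefore uniform on the current track. The expected counts form a circulation.

Failed confidence bounds contribute $O(1)$ to the regret. Otherwise, a track evaluated at accuracy $\varepsilon$ has gap $O(\varepsilon\ell)$, and the named cycles lose a further $O(k\varepsilon)$ per round on average. No round costs more than one, so an evaluation costs $O(Ak\ell^3/\varepsilon+k^2)$. All evaluations together cost

$$O(Ak^2\ell^3/\varepsilon_\star+k^3\ell)=O(k\sqrt{AT}\,\ell^3).$$

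The last phase costs $O(T\varepsilon_\star\ell+k\sqrt{AT\ell})$. Finally, $k\le S^{1/3}$. $\square$

The relaxed policy judges a ring by examining a few of its bundles closely. A navigating policy must pay for all of them in order to do so.

### B. Nested Hubs

An Eulerian graph with degrees between $d_{\min}\ge2$ and $d_{\max}$ is $(E/d_{\max},d_{\min})$-spread. Theorem 1 gives regret $\sqrt{ET}$, up to logarithms, whenever these degrees are comparable. Without comparability the conclusion is false.

**Theorem 3.** *There are $c>0$ and arbitrarily large strongly connected Eulerian graphs, with all degrees at least two, for which $R_T^\star(G)=O(E^{1/2-c}\sqrt T)$ for all $T$.*

*Proof.* Fix a large constant $b$, and then a sufficiently large constant $n$. Let $D_0$ be a single edge. Let $D_{h+1}$ consist of $n$ *blocks* in series, each made of $b$ parallel copies of $D_h$, called its *children*. Obtain $G$ by identifying the two terminals of $D_d$. It is Eulerian, with $E=(nb)^d$ and all degrees at least $b$.

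A *pass* is a path between the terminals. The *value* of a network is the largest average mean reward of a pass, and the *loss* of a pass is its shortfall from that value. The value of a block is the maximum over its children. The value of $D_{h+1}$ is the average over its blocks.

Put $K_h=5b^{4h/5}$. We claim that for every $\varepsilon>0$ there is a procedure on $D_h$ with the following properties:

- It makes a predetermined number of passes, at most $K_h/\varepsilon^2$.
- Its expected total loss is at most $K_h/\varepsilon$.
- It estimates the value within $\varepsilon$ with probability at least $3/4$.

For $\varepsilon\ge1$, return $1/2$ without sampling. For $h=0$, average $\lceil4/\varepsilon^2\rceil$ samples. For the inductive step, run the following schedule simultaneously in all blocks. Write $v$ for the value of a block.

**Coarse elimination.** Put $\varepsilon_j=2^jb^{1/4}\varepsilon$ and run stages $j\ge0$ in decreasing order. Stages with $\varepsilon_j\ge1$ are empty and set $M_j=1/2$.

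At any other stage, estimate each surviving child at accuracy $\varepsilon_j$ by the median of $O(j+\log b)$ runs. All estimates are then accurate except with probability $4^{-j}/b$. Discard children whose estimate is more than $2\varepsilon_j$ below the largest. Let $M_j$ be the largest estimate, clipped to within $3\varepsilon_j$ of $M_{j+1}$. Here and below, time allotted to a discarded child is spent repeating runs on a survivor.

If all stages before stage $j$ succeed, its participants have gaps at most $8\varepsilon_j$, and $|M_{j+1}-v|\le\varepsilon_{j+1}$. If stage $i$ is the first to fail, all later gaps and $|M_0-v|$ are at most $8\varepsilon_i$. Moreover,

$$\sum_{i\ge0}8\varepsilon_i4^{-i}/b=16\varepsilon_0/b.$$

The expected largest gap is thus $O(\varepsilon_j)$ during stage $j$, and $O(\varepsilon_0)$ at the end. These stages take $O(b^{1/2}\log b)K_h/\varepsilon^2$ passes and have expected loss $O(b^{3/4}\log b)K_h/\varepsilon$.

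**Estimating the maximum from few children.** Imagine estimating every survivor at accuracy $\varepsilon/16$ by the median of $O(\log b)$ runs, with total failure probability $1/b$. Let $y_i$ be the estimate for child $i$, clipped to $I=[M_0-\varepsilon_0,M_0+\varepsilon_0]$. For a discarded child, let $y_i$ be the left endpoint. The preceding bounds give

$$\mathbb E\big|\max_iy_i-v\big|\le\varepsilon/16+O(\varepsilon_0/b).$$

Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$. For a suitable $q=O(\sqrt b\log b)$ we have $\mathsf T_q(b/(b-1))\ge b$. On $\{0,1\}^b$, the polynomial

$$Q(x)=1-\frac{\mathsf T_q\big((b-\sum_ix_i)/(b-1)\big)}{\mathsf T_q(b/(b-1))}$$

is then within $1/b$ of $\max_ix_i$. Consequently,

$$M_0-\varepsilon_0+\int_IQ\big((\mathbf 1\{y_i>z\})_i\big)\,dz\tag{5}$$

is within $2\varepsilon_0/b$ of $\max_iy_i$.

We actually compute $y_i$ only on a uniformly random set of $q$ children. Each monomial of $Q$ involves at most $q$ coordinates. Weighting the observed monomials by their inverse observation probabilities gives an unbiased estimate of (5). It lies within $W\varepsilon$ of $M_0$, where $W$ depends only on $b$.

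Average these estimates over the blocks. Their sampling errors are conditionally independent and centered, so the expected absolute error is at most

$$\varepsilon\big(1/16+O(b^{-3/4})+W/\sqrt n\big)\le\varepsilon/4.$$

Markov's inequality gives the required confidence. This step takes $O(q\log b)K_h/\varepsilon^2$ passes and has expected loss $O(b^{1/4}q\log b)K_h/\varepsilon$. All cost multipliers are $O(b^{3/4}\log^2b)$, so their sum is at most $b^{4/5}$. The claim follows.

**The policy.** Constants may now depend on $b$. Work from the top level down. At each level, run coarse elimination with $\varepsilon_0=\varepsilon$ simultaneously in all retained blocks, and retain one survivor in each.

Each level lowers the retained value by $O(\varepsilon)$ in expectation. It takes $O(K_d/\varepsilon^2)$ passes and has expected loss $O(K_d/\varepsilon)$ relative to the network retained before it. After $d$ levels one pass remains, which the policy repeats.

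A pass has $n^d$ edges, so the regret is

$$O\big(d^2n^dK_d/\varepsilon+d\varepsilon T+n^d\big).$$

For $T\ge n^d$, take $\varepsilon=\sqrt{n^dK_d/T}$ to obtain $O(d^2\sqrt{Eb^{-d/5}T})$. For smaller $T$ this bound is trivial. Since $d=\log E/\log(nb)$, the theorem follows. $\square$

## VI. CONCLUDING REMARKS

Up to logarithmic factors, every communicating regular deterministic MDP is as hard as a bandit with one arm per state-action pair. On some of these graphs, a polynomial part of that difficulty disappears when navigation is required only in expectation. This is consistent with [1]–[3], where the rewards are fixed before the horizon grows. It shows that flow conservation does not capture the cost of navigation uniformly over the rewards.

We have not characterized the minimax regret of arbitrary irregular graphs. Theorem 3 shows that counting edges or independent cycles does not give the answer, even for Eulerian graphs. The correct logarithmic factors, and the regret at horizons below $S^3A$, also remain open.
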